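\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[left=1.25in,right=1.25in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}

\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathbb W}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title{\textbf{Least favorability of the uniform distribution for tests of concavity under a nonincreasing joint density}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests of concavity based on the least concave majorant of an empirical distribution function are commonly calibrated at the uniform distribution. The known justifications require independent and identically distributed observations. We assume only that \(n\) observations in the unit interval have a joint density that is nonincreasing in each argument. We prove that their order statistics are then a random convex transformation of the order statistics of \(n\) independent uniform variables. Independent uniform sampling is therefore exactly least favorable, at every \(n\), for the supremum statistic and the empirically weighted \(L^p\) statistics. For the unweighted \(L^p\) statistics we prove that it is asymptotically least favorable, uniformly over all such joint densities. When the observations are also independent and identically distributed, it is least favorable for the \(p\)th power of the unweighted statistic at every \(n\), in the weaker sense of the increasing convex order. As an application we obtain a randomized rank test of density ratio ordering between two continuous distributions whose size is exact.
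\end{abstract}

\newpage

\section{Introduction}

Let \(\mathcal H_n\) be the collection of Borel probability densities on \((0,1)^n\) that are nonincreasing in each argument. Let \((X_1,\dots,X_n)\) have density \(h\in\mathcal H_n\) and empirical distribution function \(F_n\). Write \(\M F_n\) for the least concave majorant (LCM) of \(F_n\) on \([0,1]\). We study the statistics
\begin{equation}
S_{n,p}=\sqrt n\Vert\M F_n-F_n\Vert_p,\qquad
T_{n,p}=\sqrt n\left(\int_0^1(\M F_n-F_n)^p\,\dd F_n\right)^{1/p},
\end{equation}
where \(p\in[1,\infty]\) for the first and \(p\in[1,\infty)\) for the second. Large values are evidence against concavity. The usual null hypothesis is that the observations are independent and identically distributed (iid) with a concave distribution function. This is the case \(h(x)=\prod_if(x_i)\), with \(f\) nonincreasing. Our main finding is that critical values computed under \(h=1\) remain valid on the whole of \(\mathcal H_n\), where neither independence nor a common marginal distribution is required. They are valid exactly for \(S_{n,\infty}\) and \(T_{n,p}\), and asymptotically and uniformly for \(S_{n,p}\).

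Earlier results concern iid sampling from a concave distribution function \(F\). \citet{KL2004,KL2008} observed that \(X_i=F^{-1}(U_i)\), with the \(U_i\) iid uniform and \(F^{-1}\) convex, and that a convex transformation of the data cannot increase \(S_{n,\infty}\) or \(T_{n,p}\). The uniform distribution is thus least favorable for these statistics at each \(n\). See also \citet{C2002} and \citet{D2003}, and \citet{LAO2021} for a general account of this method. The method fails for \(S_{n,p}\) with \(p\) finite. For example, the sample \((x,1,1)\) with \(x\leq1/3\) has \(S_{3,1}=(1-x/2)/\sqrt3\), which increases when the observations are squared. Kulikov and Lopuha\"a left this case open. \citet{B2021} proved that, for each fixed concave \(F\) on \([0,1]\), the weak limit of \(S_{n,p}\) is stochastically dominated by its weak limit under uniformity. That result is pointwise in \(F\), and so does not by itself bound the size of the test, either at a given \(n\) or in the limit. Bootstrap critical values were studied by \citet{F2019}.

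We prove three theorems. Theorem \ref{thm:coupling} shows that the representation used by Kulikov and Lopuha\"a survives throughout \(\mathcal H_n\), provided that the convex transformation is allowed to be random. This gives exact least favorability for \(S_{n,\infty}\) and \(T_{n,p}\). There is no longer a quantile function to supply the transformation, and we obtain it from a correlation inequality for the Dirichlet distribution which appears to be new. Theorem \ref{thm:size} shows that, for every \(p\), the largest rejection probability of \(S_{n,p}\) over \(\mathcal H_n\) has the same limit as the rejection probability under uniformity. Even for iid observations this strengthens Beare's theorem. Theorem \ref{thm:icx} returns to the iid problem at fixed \(n\). It shows that the uniform distribution maximizes the expectation of every nondecreasing convex function of \(S_{n,p}^p\), for all \(n\) and all finite \(p\). This yields critical values for \(S_{n,p}\) that are valid at every sample size. We do not prove first-order stochastic dominance for \(S_{n,p}\) at fixed \(n\) and finite \(p\).

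The class \(\mathcal H_n\) is suggested by the application that prompted Beare's note. \citet{EKW2022} show that, in the absence of p-hacking, the p-value of many standard tests has a nonincreasing density. They apply \(S_{n,\infty}\), calibrated at the uniform distribution, to p-values collected from published papers. Such studies differ in their effects and their power. If the p-values are independent given the true effects, each with a nonincreasing density, then their joint density is in \(\mathcal H_n\), whether the effects are fixed or are random with arbitrary dependence. The class is also closed under selection with a probability that is nonincreasing in each p-value, as when a group of results is seen only if one of them is significant. No sampling model for the effects or for this kind of selection is therefore needed. We stress that the condition is on the joint density. Nonincreasing marginal densities are not enough, as \(n\) copies of one uniform variable show, and correlated tests computed from the same data are not generally covered.

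The class \(\mathcal H_n\) also arises in testing the concavity of an ordinal dominance curve, or density ratio ordering. \citet{CT2005} proposed LCM tests of this hypothesis calibrated at equality of the two distributions. \citet{BM2015} showed that equality is not least favorable for those tests when \(p>2\), and \citet{BS2019} developed a bootstrap alternative. Corollary \ref{cor:two} gives a consistent randomized rank test, based on the supremum norm, for which equality is exactly least favorable at all sample sizes.

We use the following notation. For a bounded function \(\theta\) on \([0,1]\) and a closed interval \(I\subseteq[0,1]\), let \(\M_I\theta\) be the LCM of the restriction of \(\theta\) to \(I\), and let \(\D_I\theta=\M_I\theta-\theta\) on \(I\). The subscript is dropped when \(I=[0,1]\). The LCM is the upper envelope of chords, so
\begin{equation}\label{eq:chords}
\D\theta(x)=\sup_{\substack{0\leq s\leq x\leq t\leq1\\ s<t}}\Lambda_{s,t}\theta(x),\qquad
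\Lambda_{s,t}\theta(x)=\frac{t-x}{t-s}\theta(s)+\frac{x-s}{t-s}\theta(t)-\theta(x).
\end{equation}
In particular, \(\D\theta(x)\) is convex and positively homogeneous in \(\theta\), is \(2\)-Lipschitz in the uniform norm, and is unchanged when an affine function is added to \(\theta\). We write \(\id\) for the identity map, \(\W\) for a Wiener process on \([0,1]\), and \(\B\) for a Brownian bridge. Since \(\W-\W(1)\id\) is a Brownian bridge, \(\D\W\) and \(\D\B\) have the same distribution. Probability and expectation under the joint density \(h\) are \(\Prob_h\) and \(\E_h\), so that \(\Prob_1\) and \(\E_1\) refer to iid uniform observations.

\section{Results}

Let \(\Delta=\{x\in\mathbf R^n:0<x_1<\dots<x_n<1\}\) be the set of possible vectors of order statistics. For \(x\in\Delta\), put \(x_0=0\) and \(x_{n+1}=1\), and let \(\xi_i(x)=x_i-x_{i-1}\), \(i=1,\dots,n+1\), be the spacings. We use two partial orders on \(\Delta\). One is the coordinatewise order \(\leq\), and the other is the following.

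\begin{Definition}
For \(x,u\in\Delta\), we write \(x\preceq u\) if there is a convex increasing bijection \(G:[0,1]\to[0,1]\) such that \(x_i=G(u_i)\) for \(i=1,\dots,n\).
\end{Definition}

By linear interpolation, \(x\preceq u\) if and only if \(\xi_i(x)/\xi_i(u)\) is nondecreasing in \(i\). Equivalently, \(\rho(x)\leq\rho(u)\), where \(\rho:\Delta\to\mathbf R^n\) is the homeomorphism with coordinates
\begin{equation}\label{eq:rho}
\rho_i(x)=\log\xi_i(x)-\log\xi_{i+1}(x),\qquad i=1,\dots,n.
\end{equation}
In these terms, the argument of \citet[Proposition 3.1]{KL2008} gives the next lemma.

\begin{Lemma}\label{lem:KL}
As functions of the order statistics, \(S_{n,\infty}\) and \(T_{n,p}\) are nondecreasing with respect to \(\preceq\).
\end{Lemma}

Our statistics are thus monotone in one order, and our densities in the other. The key step is a correlation inequality that connects the two. For \(a\in(0,\infty)^{n+1}\), let \(\pi_a\) be the distribution on \(\Delta\) under which the spacings are Dirichlet with parameter \(a\). We write \(\pi_a(g)=\int g\,\dd\pi_a\). If \(a=\mathbf 1=(1,\dots,1)\), then \(\pi_a\) is the distribution of uniform order statistics.

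\begin{Proposition}\label{prop:corr}
Let \(a\in(0,\infty)^{n+1}\) and let \(g,h:\Delta\to\mathbf R\) be Borel. Suppose that \(g\) is bounded and nondecreasing with respect to \(\preceq\), and that \(h\) is nonnegative, \(\pi_a\)-integrable and nonincreasing with respect to \(\leq\). Then
\begin{equation}\label{eq:corr}
\pi_a(gh)\leq\pi_a(g)\pi_a(h).
\end{equation}
If \(\pi_a(h)=1\), then there are random vectors \(X\) and \(V\), with distributions \(h\,\dd\pi_a\) and \(\pi_a\), such that \(X\preceq V\) almost surely.
\end{Proposition}

Inequality \eqref{eq:corr} resembles the association inequalities of \citet{H1960} and \citet{P1982}, in which both functions are monotone in the same order. Here it would be false if \(h\) were assumed monotone only with respect to \(\preceq\), because adjacent coordinates of \(\rho\) are negatively correlated. The proof reveals a Dirichlet vector gradually through a P\'olya urn \citep{BMQ1973}, in the spirit of stochastic localization \citep{E2013}.

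Our first theorem follows. We write \(X_{(1)}<\dots<X_{(n)}\) for the order statistics.

\begin{Theorem}\label{thm:coupling}
Let \(n\geq1\) and \(h\in\mathcal H_n\). On a suitable probability space there exist a vector \((X_1,\dots,X_n)\) with density \(h\), iid uniform variables \(U_1,\dots,U_n\), and a random convex increasing bijection \(G:[0,1]\to[0,1]\) such that, almost surely,
\begin{equation}
X_{(i)}=G(U_{(i)}),\qquad i=1,\dots,n.
\end{equation}
Consequently, if \(T\) is a Borel function of the order statistics that is nondecreasing with respect to \(\preceq\), then
\begin{equation}\label{eq:exact}
\max_{h\in\mathcal H_n}\Prob_h(T>c)=\Prob_1(T>c)\qquad\text{for all }c\in\mathbf R.
\end{equation}
This holds in particular for \(T=S_{n,\infty}\), and for \(T=T_{n,p}\) with \(p\in[1,\infty)\).
\end{Theorem}

Equation \eqref{eq:exact} also covers every nondecreasing function of the ratios \((X_{(j)}-X_{(i)})/(X_{(k)}-X_{(i)})\), \(i<j<k\). An example is the one-sided multiscale statistic of \citet{DW2008} for detecting local increases of a density.

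In general \(G\) must depend on the uniform sample. Suppose that \(X_1\) and \(X_2\) are independent and uniform on \((0,1/2)\) and \((0,1)\) respectively. Then \(X_{(1)}\leq1/2\) always, which is impossible if \(G\) is independent of \(U_{(1)}\). Theorem \ref{thm:coupling} therefore cannot be obtained by mixing iid models.

This dependence is the main obstacle to treating \(S_{n,p}\) with \(p\) finite. A transformation chosen after seeing the uniform sample could compress a region where the gap below the LCM is small and stretch one where it is large. We shall show that the coupling can be chosen so that the dependence vanishes in the limit. Two lemmas then complete the argument.

Let \(p\in[1,\infty)\), and let \(\Phi:[0,1]\to[0,1]\) be continuous, concave and nondecreasing, with \(\Phi(0)>0\) permitted. Let \(I_k\), \(k\in K\), be the closures of the maximal open subintervals of \((0,1)\) on which \(\Phi\) is affine. For a continuous function \(\beta\) on \([0,1]\), define
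\begin{equation}
L_p(\Phi,\beta)=\left(\sum_{k\in K}\int_{I_k}\big(\D_{I_k}(\beta\circ\Phi)(x)\big)^p\,\dd x\right)^{1/p},
\end{equation}
an empty sum being zero.

\begin{Lemma}\label{lem:usc}
Let \(p\), \(\Phi\) and \(\beta\) be as above. Let \(\Phi_n\) be concave increasing bijections of \([0,1]\) that converge to \(\Phi\) uniformly on compact subsets of \((0,1]\). Let \(\beta_n\) be bounded Borel functions that converge uniformly to \(\beta\). Then
\begin{equation}
\limsup_{n\to\infty}\big\Vert\D(\sqrt n\,\Phi_n+\beta_n\circ\Phi_n)\big\Vert_p\leq L_p(\Phi,\beta).
\end{equation}
\end{Lemma}

The second lemma is due to \citet[Proposition 1 and Theorem 1]{B2021}, except that we do not require \(\Phi(0)=0\) or \(\Phi(1)=1\). His proof is unaffected by this.

\begin{Lemma}\label{lem:Beare}
For \(p\) and \(\Phi\) as above, \(L_p(\Phi,\B)\) is first-order stochastically dominated by \(\Vert\D\W\Vert_p\).
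\end{Lemma}

\begin{Theorem}\label{thm:size}
For every \(p\in[1,\infty]\),
\begin{equation}
\lim_{n\to\infty}\ \sup_{c\in\mathbf R}\ \left|\sup_{h\in\mathcal H_n}\Prob_h(S_{n,p}>c)-\Prob(\Vert\D\W\Vert_p>c)\right|=0.
\end{equation}
\end{Theorem}

The test that rejects when \(S_{n,p}\) exceeds the \((1-\alpha)\)-quantile of \(\Vert\D\W\Vert_p\) therefore has size over \(\mathcal H_n\) converging to \(\alpha\). These quantiles are tabulated by \citet{B2021}. No boundedness, smoothness or mixing condition is imposed, and \(F_n\) need not have a nonrandom limit.

For iid observations we can say more at fixed \(n\), by using a different property of \(S_{n,p}\). For \(x\) in the closure \(\bar\Delta\) of \(\Delta\), let \(N_x(t)=\#\{1\leq i\leq n:x_i\leq t\}\), \(t\in[0,1]\).

\begin{Lemma}\label{lem:convex}
For every \(p\in[1,\infty)\), the map \(x\mapsto\Vert\D N_x\Vert_p^p\) is continuous and convex on \(\bar\Delta\).
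\end{Lemma}

It is clear from \eqref{eq:chords} that \(S_{n,p}^p\) is convex as a function of the empirical distribution function. Lemma \ref{lem:convex} says that it is also convex as a function of the empirical quantile function, that is, displacement convex in the sense of \citet{M1997}. Together the two kinds of convexity give the following result.

\begin{Theorem}\label{thm:icx}
Let \(n\geq1\) and \(p\in[1,\infty)\). Let \(X_1,\dots,X_n\) be iid with a continuous concave distribution function \(F\) on \([0,1]\), where \(F(0)=0\) and \(F(1)=1\). Then, for every nondecreasing convex \(\chi:[0,\infty)\to\mathbf R\),
\begin{equation}\label{eq:icx}
\E\chi(S_{n,p}^p)\leq\E_1\chi(S_{n,p}^p).
\end{equation}
Consequently, for every \(\alpha\in(0,1)\) and \(q\geq0\),
\begin{equation}\label{eq:cv}
\Prob\left(S_{n,p}^p>q+\alpha^{-1}\E_1(S_{n,p}^p-q)_+\right)\leq\alpha.
\end{equation}
\end{Theorem}

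If \(q\) is the \((1-\alpha)\)-quantile of \(S_{n,p}^p\) under uniformity, then the critical value in \eqref{eq:cv} is the mean of the upper \(\alpha\)-tail of that distribution, and can be found by simulation. Theorem \ref{thm:icx} does not show that \(q\) itself is a valid critical value at every \(n\). We also do not know whether \eqref{eq:icx} extends to all of \(\mathcal H_n\).

We finish with the two-sample problem. Let \(Y_1,\dots,Y_n\) and \(Z_1,\dots,Z_m\) be independent iid samples from continuous distribution functions \(F_Y\) and \(F_Z\) on \(\mathbf R\). We say that \((F_Y,F_Z)\) is \emph{density ratio ordered} if the two distributions have densities \(f_Y\) and \(f_Z\), with respect to a common \(\sigma\)-finite measure, such that
\begin{equation}\label{eq:dro}
f_Y(s)f_Z(t)\geq f_Z(s)f_Y(t)\qquad\text{whenever }s<t.
\end{equation}
We use random scores, as in \citet{BD1965}. Draw \(n+m\) iid uniform variables independently of the data. If \(Y_i\) has rank \(r\) in the pooled sample, let \(X_i\) be the \(r\)th smallest of these variables.

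\begin{Corollary}\label{cor:two}
If \((F_Y,F_Z)\) is density ratio ordered, then the scores \((X_1,\dots,X_n)\) have a density \(h\in\mathcal H_n\), with \(h=1\) when \(F_Y=F_Z\). Hence, for all \(n\), \(m\) and \(c\), the largest probability that \(S_{n,\infty}>c\) among density ratio ordered pairs is \(\Prob_1(S_{n,\infty}>c)\), and it is attained when \(F_Y=F_Z\). If \((F_Y,F_Z)\) is not density ratio ordered, and \(n\to\infty\) with \(n/(n+m)\to\lambda\in(0,1)\), then \(S_{n,p}\to\infty\) in probability for every \(p\in[1,\infty]\).
\end{Corollary}

By Theorem \ref{thm:size}, the quantiles of \(\Vert\D\W\Vert_p\) give the tests based on these scores the correct asymptotic size for every \(p\). The threshold at \(p=2\) found by \citet{BM2015} does not arise for them. The price is that the tests are randomized.

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:KL}]
Let \(x_i=G(u_i)\), with \(G\) a convex increasing bijection, and put \(\Phi=G^{-1}\). If \(F_n\) and \(H_n\) are the empirical distribution functions of \(x\) and \(u\), then \(F_n=H_n\circ\Phi\). Since \(\M H_n\) is concave and nondecreasing and \(\Phi\) is concave, \((\M H_n)\circ\Phi\) is a concave majorant of \(F_n\). Thus \(\D F_n\leq(\D H_n)\circ\Phi\). Taking suprema gives the claim for \(S_{n,\infty}\), and evaluating at \(x_1,\dots,x_n\) gives it for \(T_{n,p}\).
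\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:corr}]
By truncation and dominated convergence, it is enough to prove \eqref{eq:corr} for bounded \(h\). Let \(e_1,\dots,e_{n+1}\) be the unit vectors in \(\mathbf R^{n+1}\). We first establish three inequalities that hold for every parameter \(b\in(0,\infty)^{n+1}\). We write \(\Cov_b\) for covariance under \(\pi_b\).

Fix \(j\in\{1,\dots,n\}\). Under \(\pi_b\), the coordinate \(x_j\) is independent of the pair of vectors
\begin{equation}
(\xi_1,\dots,\xi_j)/x_j,\qquad(\xi_{j+1},\dots,\xi_{n+1})/(1-x_j).
\end{equation}
If this pair is held fixed and \(x_j\) is increased, then \(\rho_j\) in \eqref{eq:rho} increases and the other coordinates of \(\rho\) do not change. So, conditionally on the pair, \(g\) is a nondecreasing function of \(x_j\) and has nonnegative covariance with it. The conditional mean of \(x_j\) is constant, and therefore
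\begin{equation}\label{eq:first}
c_j:=\Cov_b(g,x_j)\geq0,\qquad j=1,\dots,n.
\end{equation}
We put \(c_0=c_{n+1}=0\), so that \(\Cov_b(g,\xi_j)=c_j-c_{j-1}\) for \(j=1,\dots,n+1\).

Next let \(\Gamma_0,\Gamma_1,\dots,\Gamma_{n+1}\) be independent gamma variables with unit scale and shapes \(1,b_1,\dots,b_{n+1}\). For \(j=1,\dots,n+1\), the vector \(x^{(j)}\) with coordinates
\begin{equation}
x^{(j)}_i=\frac{\Gamma_1+\dots+\Gamma_i+\Gamma_0\,1\{j\leq i\}}{\Gamma_0+\Gamma_1+\dots+\Gamma_{n+1}},\qquad i=1,\dots,n,
\end{equation}
has distribution \(\pi_{b+e_j}\). We have \(x^{(1)}\geq\dots\geq x^{(n+1)}\) coordinatewise. As \(h\) is nonincreasing, the numbers \(\eta_j=\pi_{b+e_j}(h)\) satisfy
\begin{equation}\label{eq:second}
\eta_1\leq\dots\leq\eta_{n+1}.
\end{equation}

The form of the Dirichlet density shows that \(\xi_j\,\dd\pi_b=\pi_b(\xi_j)\,\dd\pi_{b+e_j}\). Hence \(\pi_b(\xi_j)\pi_{b+e_j}(g)=\pi_b(g\xi_j)\) and, since the spacings sum to one, \(\pi_b(h)=\sum_j\pi_b(\xi_j)\eta_j\). Summation by parts, together with \eqref{eq:first} and \eqref{eq:second}, now gives
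\begin{equation}\label{eq:step}
\begin{split}
\sum_{j=1}^{n+1}\pi_b(\xi_j)\,\pi_{b+e_j}(g)\,\pi_{b+e_j}(h)-\pi_b(g)\pi_b(h)
&=\sum_{j=1}^{n+1}\eta_j\Cov_b(g,\xi_j)\\
&=\sum_{j=1}^n(\eta_j-\eta_{j+1})c_j\leq0.
\end{split}
\end{equation}

We iterate this inequality. Let \(V\) have distribution \(\pi_a\). Given \(V\), let \(J_1,J_2,\dots\) be iid, taking the value \(j\) with probability \(\xi_j(V)\). Put \(A_m=a+e_{J_1}+\dots+e_{J_m}\). Given \(J_1,\dots,J_m\), the distribution of \(V\) is \(\pi_{A_m}\), and \(J_{m+1}=j\) with probability \(\pi_{A_m}(\xi_j)\). By \eqref{eq:step} with \(b=A_m\), the sequence \(\pi_{A_m}(g)\pi_{A_m}(h)\), \(m\geq0\), is a bounded supermartingale. By the strong law of large numbers, \(V\) is almost surely equal to a function of \(J_1,J_2,\dots\). The martingale convergence theorem therefore gives \(\pi_{A_m}(g)\to g(V)\) and \(\pi_{A_m}(h)\to h(V)\) almost surely. Thus
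\begin{equation}
\pi_a(gh)=\lim_{m\to\infty}\E\big[\pi_{A_m}(g)\pi_{A_m}(h)\big]\leq\pi_a(g)\pi_a(h),
\end{equation}
which is \eqref{eq:corr}.

For the last assertion we use the theorem of \citet{S1965}; see also \citet[Theorem 1]{KKO1977}. It states that if two distributions \(\mu\) and \(\nu\) on \(\mathbf R^n\) satisfy \(\int g\,\dd\mu\leq\int g\,\dd\nu\) for every bounded, Borel, coordinatewise nondecreasing \(g\), then they have a coupling concentrated on \(\{(y,z):y\leq z\}\). By \eqref{eq:corr}, this applies to the images of \(h\,\dd\pi_a\) and \(\pi_a\) under \(\rho\). Transforming back by \(\rho^{-1}\) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coupling}]
With respect to \(\pi_{\mathbf 1}\), the order statistics of a vector with density \(h\) have density
\begin{equation}\label{eq:sym}
\bar h(x)=\frac1{n!}\sum_\tau h(x_{\tau(1)},\dots,x_{\tau(n)}),\qquad x\in\Delta,
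\end{equation}
where the sum is over all permutations. This function is nonincreasing with respect to \(\leq\). Proposition \ref{prop:corr} with \(a=\mathbf 1\) couples the two vectors of order statistics so that \((X_{(1)},\dots,X_{(n)})\preceq(U_{(1)},\dots,U_{(n)})\). Let \(G\) interpolate linearly between \((0,0)\), the points \((U_{(i)},X_{(i)})\), and \((1,1)\). Draw each unordered sample from its conditional distribution given its order statistics. This proves the representation. Equation \eqref{eq:exact} follows because \(1\in\mathcal H_n\), and the final claim follows from Lemma \ref{lem:KL}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:usc}]
Put \(\gamma_n=\beta_n\circ\Phi_n\) and \(\theta_n=\sqrt n\,\Phi_n+\gamma_n\). Concavity gives \(\Lambda_{s,t}\Phi_n\leq0\) on \([s,t]\), so \(0\leq\D\theta_n\leq2\Vert\beta_n\Vert_\infty\) by \eqref{eq:chords}. Fix \(x\in(0,1)\) and suppose that \(\ell=\limsup_n\D\theta_n(x)\) is positive. By the reverse Fatou lemma, it suffices to show that \(x\) lies in the interior of some \(I_k\) and that \(\ell\leq\D_{I_k}(\beta\circ\Phi)(x)\).

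Along a subsequence there are points \(s_n<x<t_n\) such that \(s_n\to s\), \(t_n\to t\) and
\begin{equation}
\sqrt n\,\Lambda_{s_n,t_n}\Phi_n(x)+\Lambda_{s_n,t_n}\gamma_n(x)\to\ell.
\end{equation}
The first term is nonpositive and the second is bounded. Hence, along this subsequence,
\begin{equation}\label{eq:usc1}
\Lambda_{s_n,t_n}\Phi_n(x)\to0\qquad\text{and}\qquad\ell\leq\liminf\Lambda_{s_n,t_n}\gamma_n(x).
\end{equation}
Write
\begin{equation}
\Lambda_{s_n,t_n}\gamma_n(x)=\frac{t_n-x}{t_n-s_n}\big(\gamma_n(s_n)-\gamma_n(x)\big)+\frac{x-s_n}{t_n-s_n}\big(\gamma_n(t_n)-\gamma_n(x)\big).
\end{equation}
Near \(x\), the functions \(\gamma_n\) converge uniformly to the continuous function \(\beta\circ\Phi\). If \(s=x\) or \(t=x\), then in each summand either the weight or the difference tends to zero. This contradicts \(\ell>0\), so \(s<x<t\).

Let \(\kappa_n\) be the affine function that agrees with \(\Phi_n\) at \(s_n\) and \(t_n\). On \([s_n,t_n]\) the function \(\Phi_n-\kappa_n\) is concave and nonnegative, so by \eqref{eq:usc1}
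\begin{equation}
\max_{[s_n,t_n]}(\Phi_n-\kappa_n)\leq\frac{t_n-s_n}{\min\{x-s_n,t_n-x\}}\big(\Phi_n(x)-\kappa_n(x)\big)\to0.
\end{equation}
Thus \(\kappa_n\to\Phi\) pointwise on \((s,t)\). It follows that \(\Phi\) is affine on \([s,t]\), so that \([s,t]\subseteq I_k\) for some \(k\). It also follows that the coefficients of \(\kappa_n\) converge. Hence \(\Phi_n(s_n)=\kappa_n(s_n)\to\Phi(s)\), even if \(s=0\), and likewise \(\Phi_n(t_n)\to\Phi(t)\). Now \eqref{eq:usc1} gives \(\ell\leq\Lambda_{s,t}(\beta\circ\Phi)(x)\leq\D_{I_k}(\beta\circ\Phi)(x)\).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Beare}]
We recall the argument of \citet{B2021}. Let \(d_k\) and \(r_k\) be the lengths of \(I_k\) and \(\Phi(I_k)\). Indices with \(r_k=0\) contribute nothing and may be dropped. Take \(\B=\W-\W(1)\id\). On each \(I_k\), the processes \(\B\circ\Phi\) and \(\W\circ\Phi\) differ by an affine function. By Brownian scaling and independence of increments, \(L_p(\Phi,\B)^p\) is distributed as
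\begin{equation}\label{eq:sum}
\sum_kd_kr_k^{p/2}\Vert\D\W_k\Vert_p^p,
\end{equation}
with the \(\W_k\) independent Wiener processes. The numbers \(l_k=d_k^{2/(p+2)}r_k^{p/(p+2)}\) sum to at most one, by H\"older's inequality. Choose closed intervals \(I_k^*\subseteq[0,1]\) with lengths \(l_k\) and disjoint interiors. Since \(l_k^{1+p/2}=d_kr_k^{p/2}\), scaling shows that \(\sum_k\int_{I_k^*}(\D_{I_k^*}\W)^p\) is also distributed as \eqref{eq:sum}. This last sum is at most \(\Vert\D\W\Vert_p^p\), because \(\D_{I_k^*}\W\leq\D\W\) on \(I_k^*\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
We first check that \(c\mapsto\Prob(\Vert\D\W\Vert_p\leq c)\) is continuous. It vanishes at zero, because \(\W\) is almost surely not concave. It is positive for \(c>0\), because \(\Vert\D\W\Vert_p\leq2\Vert\W\Vert_\infty\). It is log-concave, because \(\theta\mapsto\Vert\D\theta\Vert_p\) is convex and Gaussian measures are log-concave \citep{B1974}. A distribution function with these three properties is continuous.

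Under \(\Prob_1\) we have \(S_{n,p}=\Vert\D(\sqrt n(F_n-\id))\Vert_p\), which converges in distribution to \(\Vert\D\W\Vert_p\) by Donsker's theorem. This gives the required lower bound on \(\sup_h\Prob_h(S_{n,p}>c)\). With Theorem \ref{thm:coupling}, it also settles the case \(p=\infty\). Nonincreasing \([0,1]\)-valued functions that converge pointwise to a continuous survival function converge uniformly. So it remains to show that, for \(p<\infty\), \(c>0\) and any sequence \(h_n\in\mathcal H_n\),
\begin{equation}\label{eq:goal}
\limsup_{n\to\infty}\Prob_{h_n}(S_{n,p}\geq c)\leq\Prob(\Vert\D\W\Vert_p\geq c).
\end{equation}
The plan is to condition on a few auxiliary observations, which determine the shape of \(F_n\) in the limit, and to construct the coupling only afterwards.

\emph{Step 1: auxiliary observations.} Let \(X\in\Delta\) be the vector of order statistics under \(h_n\), and put \(m=\lfloor n^{1/4}\rfloor\). Let \(\zeta_1,\dots,\zeta_m\) be iid uniform and independent of \(X\). Define \(J=(J_1,\dots,J_m)\) by \(J_l=1+nF_n(\zeta_l)\). Given \(X\), the \(J_l\) are iid and take the value \(j\) with probability \(\xi_j(X)\). The function
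\begin{equation}
\hat F_n(t)=(J_{(\lceil mt\rceil)}-1)/n=F_n(\zeta_{(\lceil mt\rceil)}),\qquad t\in(0,1],
\end{equation}
depends only on \(J\). Let \(\varepsilon_m=\sup_{t\in(0,1]}|\zeta_{(\lceil mt\rceil)}-t|\). Then
\begin{equation}\label{eq:shape}
\Vert\hat F_n-F_n\Vert_1\leq\int_0^1\big(F_n(t+\varepsilon_m)-F_n(t-\varepsilon_m)\big)\,\dd t\leq2\varepsilon_m\to0
\end{equation}
in probability. The convergence of the left-hand side depends only on the joint distribution of \((X,J)\), and we make no further use of the \(\zeta_l\).

\emph{Step 2: conditional coupling.} Put \(A=\mathbf 1+e_{J_1}+\dots+e_{J_m}\), with coordinates \(A(1),\dots,A(n+1)\). By Bayes' formula, the conditional distribution of \(X\) given \(J\) has density \(\bar h_n/\pi_A(\bar h_n)\) with respect to \(\pi_A\), where \(\bar h_n\) is defined as in \eqref{eq:sym}. For each of the finitely many values of \(J\), Proposition \ref{prop:corr} provides a coupling of this conditional distribution with \(\pi_A\) that is ordered by \(\preceq\).

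We now rebuild \((X,J)\) as follows. Draw \(J\) from its marginal distribution. Independently of \(J\), draw \(n+m\) iid uniform variables, with order statistics \(U_{(1)}<\dots<U_{(n+m)}\) and empirical distribution function \(\tilde H_n\). Put
\begin{equation}
V_i=U_{(A(1)+\dots+A(i))},\qquad i=1,\dots,n.
\end{equation}
The coordinates of \(A\) are positive integers with sum \(n+m+1\). By the aggregation property of the Dirichlet distribution, \(V\) has distribution \(\pi_A\) given \(J\). Finally, draw \(X\) from its conditional distribution given \(V\) under the coupling for the realized value of \(J\). Then \((X,J)\) has the same distribution as in Step 1, and \(X\preceq V\) almost surely.

Let \(H_n\) be the empirical distribution function of \(V\), and put \(\beta_n=\sqrt n(H_n-\id)\) and \(\tilde\beta_n=\sqrt n(\tilde H_n-\id)\). Since \(V\) is obtained by deleting \(m\) of the \(n+m\) uniform variables,
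\begin{equation}\label{eq:delete}
\Vert\beta_n-\tilde\beta_n\Vert_\infty\leq\frac{m\sqrt n}{n+m}\to0.
\end{equation}
Let \(\Phi_n\) interpolate linearly between \((0,0)\), the points \((X_i,V_i)\), and \((1,1)\). It is a concave increasing bijection, and \(F_n=H_n\circ\Phi_n\). Thus
\begin{equation}\label{eq:rep}
S_{n,p}=\big\Vert\D(\sqrt n\,\Phi_n+\beta_n\circ\Phi_n)\big\Vert_p.
\end{equation}
Moreover, \(\Vert F_n-\Phi_n\Vert_\infty=\Vert H_n-\id\Vert_\infty\to0\) in probability. With \eqref{eq:shape}, this gives
\begin{equation}\label{eq:close}
\Vert\Phi_n-\hat F_n\Vert_1\to0\qquad\text{in probability.}
\end{equation}

\emph{Step 3: passage to the limit.} Take a subsequence along which the probabilities in \eqref{eq:goal} converge to their limit superior. By Helly's theorem, the nondecreasing functions from \([0,1]\) to \([0,1]\) form a compact subset of \(L^1[0,1]\). Along a further subsequence, \(\hat F_n\) therefore converges in distribution to a random element \(\Phi\) of this set. By Donsker's theorem, \(\tilde\beta_n\) converges in distribution to \(\B\) in the Skorokhod space. By construction, \(\hat F_n\) and \(\tilde\beta_n\) are independent. In view of \eqref{eq:delete} and \eqref{eq:close}, the pair \((\Phi_n,\beta_n)\) converges in distribution to \((\Phi,\B)\), with \(\Phi\) and \(\B\) independent.

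By Skorokhod's representation theorem we may take this convergence to be almost sure, with \(S_{n,p}\) defined by \eqref{eq:rep}. Then \(\beta_n\to\B\) uniformly, because \(\B\) is continuous. For each \(\delta\in(0,1)\), the functions \(\Phi_n\) are \((1/\delta)\)-Lipschitz on \([\delta,1]\), so their \(L^1\)-convergence is uniform there. The limit \(\Phi\) may thus be taken to be continuous, concave and nondecreasing on \((0,1]\), and we extend it to zero by continuity. Lemma \ref{lem:usc}, which applies equally along a subsequence, gives \(\limsup S_{n,p}\leq L_p(\Phi,\B)\) almost surely. Hence
\begin{equation}
\limsup\Prob(S_{n,p}\geq c)\leq\Prob\big(L_p(\Phi,\B)\geq c\big)\leq\Prob(\Vert\D\W\Vert_p\geq c).
\end{equation}
For the last inequality we condition on \(\Phi\), use its independence from \(\B\), and apply Lemma \ref{lem:Beare}. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
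Write \(C(x)=\Vert\D N_x\Vert_p^p\). Extend \(N_x\) and \(\M N_x\) to \((1,\infty)\) by the value \(n\); the second function remains concave. Suppose that \(x,y\in\bar\Delta\) and \(\max_i|x_i-y_i|\leq\varepsilon\). Then \(N_x(t)\leq N_y(t+\varepsilon)\), and so \(\M N_x(t)\leq\M N_y(t+\varepsilon)\). The same holds with \(x\) and \(y\) exchanged. All these functions are nondecreasing with values in \([0,n]\), so integration gives \(\Vert\D N_x-\D N_y\Vert_1\leq4n\varepsilon\). As \(0\leq\D N_x\leq n\), it follows that \(C\) is continuous. It now suffices to prove convexity on \(\Delta\).

For \(x\in\Delta\) and \(0\leq k<l\leq n\), put \(\sigma=(x_l-x_k)/(l-k)\) and
\begin{equation}
C_{k,l}(x)=\int_{x_k}^{x_l}\left(k+\frac{t-x_k}{\sigma}-N_x(t)\right)_+^p\dd t.
\end{equation}
The expression in parentheses is the chord of \(N_x\) over \([x_k,x_l]\) minus \(N_x\). Every chord lies below \(\M N_x\). On \([0,x_n]\) the function \(\M N_x\) is made up of such chords, and on \([x_n,1]\) it equals \(N_x\). Therefore
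\begin{equation}\label{eq:max}
C(x)=\max\left\{\sum_{j=1}^rC_{k_{j-1},k_j}(x):r\geq1,\ 0=k_0<k_1<\dots<k_r=n\right\},
\end{equation}
and we need only show that each \(C_{k,l}\) is convex.

Put \(w_i=(x_i-x_k)/\sigma-(i-k)\) for \(k\leq i\leq l\), and let \(\Psi(w)=w_+^{p+1}/(p+1)\). On \([x_i,x_{i+1})\), the chord minus \(N_x\) increases with slope \(1/\sigma\) from \(w_i\) to \(w_{i+1}+1\). Since \(w_k=w_l=0\), we obtain
\begin{equation}
C_{k,l}(x)=\sigma\sum_{i=k}^{l-1}\big(\Psi(w_{i+1}+1)-\Psi(w_i)\big)=\sum_{i=k}^{l-1}\sigma\psi(w_i),
\end{equation}
where \(\psi(w)=\Psi(w+1)-\Psi(w)=\int_0^1(w+v)_+^p\,\dd v\). The function \(\psi\) is convex, so its perspective \((z,\sigma)\mapsto\sigma\psi(z/\sigma)\) is convex on \(\mathbf R\times(0,\infty)\). Both \(\sigma\) and \(\sigma w_i\) are linear in \(x\). Hence \(C_{k,l}\) is convex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:icx}]
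For a bounded Borel function \(\theta\) on \([0,1]\), put \(\Xi(\theta)=\chi(n^{-p/2}\Vert\D\theta\Vert_p^p)\), so that \(\chi(S_{n,p}^p)=\Xi(nF_n)\). Let \(U_1,\dots,U_n\) be iid uniform. For \(k=0,\dots,n\), put
\begin{equation}
N^{(k)}(t)=\#\{1\leq i\leq k:U_i\leq t\},\qquad v_k=\E\,\Xi(N^{(k)}).
\end{equation}
The right-hand side of \eqref{eq:icx} is \(v_n\). For \(k<n\), the conditional mean of \(N^{(k+1)}\) given \(U_1,\dots,U_k\) is \(N^{(k)}+\id\). By \eqref{eq:chords},
\begin{equation}
\D N^{(k)}(t)=\D(N^{(k)}+\id)(t)\leq\E\big[\D N^{(k+1)}(t)\mid U_1,\dots,U_k\big].
\end{equation}
Applying Jensen's inequality, first to the \(p\)th power and then to \(\chi\), gives
\begin{equation}\label{eq:vk}
v_0\leq v_1\leq\dots\leq v_n.
\end{equation}

The quantile function \(Q(u)=\inf\{x\geq0:F(x)\geq u\}\) is continuous, convex and nondecreasing on \([0,1]\), with \(Q(0)=0\) and \(Q(1)\leq1\). Hence \(Q(u)=\int_{[0,1)}(u-t)_+\,\nu(\dd t)\), where \(\nu([0,t])\) is the right derivative of \(Q\) at \(t\). Define \(Q_t(u)=(u-t)_+/(1-t)\) for \(t\in[0,1)\), and \(Q_1=0\). Let \(\mu(\dd t)=(1-t)\nu(\dd t)\) on \([0,1)\), and let \(\mu(\{1\})=1-Q(1)\). Then \(\mu\) is a probability measure on \([0,1]\), and
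\begin{equation}\label{eq:mix}
Q=\int Q_t\,\mu(\dd t).
\end{equation}

Let \(X\) and \(X^t\) be the points of \(\bar\Delta\) with coordinates \(Q(U_{(i)})\) and \(Q_t(U_{(i)})\). The vector \(X\) is distributed as the order statistics of an iid sample from \(F\), and \(X=\int X^t\mu(\dd t)\) by \eqref{eq:mix}. By Lemma \ref{lem:convex}, the map \(x\mapsto\Xi(N_x)\) is continuous and convex. Thus
\begin{equation}\label{eq:jensen}
\E\chi(S_{n,p}^p)=\E\,\Xi(N_X)\leq\int\E\,\Xi(N_{X^t})\,\mu(\dd t).
\end{equation}
Fix \(t\), and condition on the event that exactly \(k\) of the variables \(Q_t(U_i)\) are positive. These \(k\) variables are then iid uniform on \((0,1)\). The other \(n-k\) are zero, so they add a constant to \(N_{X^t}\) on \([0,1]\) and do not affect \(\D N_{X^t}\). The conditional expectation of \(\Xi(N_{X^t})\) is therefore \(v_k\). By \eqref{eq:vk}, the integrand in \eqref{eq:jensen} is at most \(v_n\), which proves \eqref{eq:icx}.

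Now put \(\delta=\E_1(S_{n,p}^p-q)_+\). Taking \(\chi(v)=(v-q)_+\) gives \(\E(S_{n,p}^p-q)_+\leq\delta\). If \(\delta>0\), then \eqref{eq:cv} follows from Markov's inequality. If \(\delta=0\), then \(S_{n,p}^p\leq q\) almost surely.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
Assign scores \(X_1',\dots,X_m'\) to \(Z_1,\dots,Z_m\) in the same way. At a point \((x,x')\in(0,1)^{n+m}\) with distinct coordinates, the joint density of all the scores is \((n+m)!\) times the probability that the coordinates of \((Y_1,\dots,Y_n,Z_1,\dots,Z_m)\) are in the same order as those of \((x,x')\). This density equals one when \(F_Y=F_Z\).

In general, the probability of a given ordering is an integral over \(t_1<\dots<t_{n+m}\) of a product of factors \(f_Y(t_r)\) and \(f_Z(t_r)\). As \(x_i\) increases, the ordering changes only when \(x_i\) passes another coordinate. If it passes another coordinate of \(x\), the integral is unchanged; in particular, ties within \(x\) may be broken arbitrarily. If it passes a coordinate of \(x'\), then a factor \(f_Y(t_r)f_Z(t_{r+1})\) is replaced by \(f_Z(t_r)f_Y(t_{r+1})\). Under \eqref{eq:dro} this does not increase the integral, as was observed by \citet{S1956}. Integrating out \(x'\), we find that \((X_1,\dots,X_n)\) has a density in \(\mathcal H_n\). The claim about \(S_{n,\infty}\) now follows from Theorem \ref{thm:coupling}.

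For consistency, put \(\bar F=\lambda F_Y+(1-\lambda)F_Z\), and let \(F\) be the distribution function of \(\bar F(Y_1)\). Since \(\bar F\) is continuous and \(\lambda\,\dd F_Y\leq\dd\bar F\), the function \(F\) is \((1/\lambda)\)-Lipschitz and \(F_Y=F\circ\bar F\). The Glivenko--Cantelli theorem, applied to the two samples and to the auxiliary uniform variables, gives \(\max_i|X_i-\bar F(Y_i)|\to0\) in probability. It follows that \(\Vert F_n-F\Vert_\infty\to0\), and hence that \(n^{-1/2}S_{n,p}\to\Vert\D F\Vert_p\), in probability. The limit is positive unless \(F\) is concave.

Suppose that \(F\) is concave, with nonincreasing density \(f:[0,1]\to[0,1/\lambda]\). With respect to \(\dd\bar F\), the two distributions then have densities \(f_Y=f\circ\bar F\) and \(f_Z=(1-\lambda f_Y)/(1-\lambda)\). The first is nonincreasing and the second is nondecreasing, so \eqref{eq:dro} holds. Thus \(\Vert\D F\Vert_p>0\) whenever \((F_Y,F_Z)\) is not density ratio ordered.
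\end{proof}

\begin{thebibliography}{99}

\bibitem[Beare(2021)]{B2021}
Beare, B.\ K. (2021). Least favorability of the uniform distribution for tests of the concavity of a distribution function. \emph{Stat} 10, e376. arXiv:2011.10965.

\bibitem[Beare and Moon(2015)]{BM2015}
Beare, B.\ K. and Moon, J.-M. (2015). Nonparametric tests of density ratio ordering. \emph{Econometric Theory} 31, 471--492.

\bibitem[Beare and Shi(2019)]{BS2019}
Beare, B.\ K. and Shi, X. (2019). An improved bootstrap test of density ratio ordering. \emph{Econometrics and Statistics} 10, 9--26.

\bibitem[Bell and Doksum(1965)]{BD1965}
Bell, C.\ B. and Doksum, K.\ A. (1965). Some new distribution-free statistics. \emph{Annals of Mathematical Statistics} 36, 203--214.

\bibitem[Blackwell and MacQueen(1973)]{BMQ1973}
Blackwell, D. and MacQueen, J.\ B. (1973). Ferguson distributions via P\'olya urn schemes. \emph{Annals of Statistics} 1, 353--355.

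\bibitem[Borell(1974)]{B1974}
Borell, C. (1974). Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik} 12, 239--252.

\bibitem[Carolan(2002)]{C2002}
Carolan, C.\ A. (2002). The least concave majorant of the empirical distribution function. \emph{Canadian Journal of Statistics} 30, 317--328.

\bibitem[Carolan and Tebbs(2005)]{CT2005}
Carolan, C.\ A. and Tebbs, J.\ M. (2005). Nonparametric tests for and against likelihood ratio ordering in the two-sample problem. \emph{Biometrika} 92, 159--171.

\bibitem[D\"umbgen and Walther(2008)]{DW2008}
D\"umbgen, L. and Walther, G. (2008). Multiscale inference about a density. \emph{Annals of Statistics} 36, 1758--1785.

\bibitem[Durot(2003)]{D2003}
Durot, C. (2003). A Kolmogorov-type test for monotonicity of regression. \emph{Statistics and Probability Letters} 63, 425--433.

\bibitem[Eldan(2013)]{E2013}
Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis} 23, 532--569.

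\bibitem[Elliott et al.(2022)]{EKW2022}
Elliott, G., Kudrin, N. and W\"uthrich, K. (2022). Detecting p-hacking. \emph{Econometrica} 90, 887--906.

\bibitem[Fang(2019)]{F2019}
Fang, Z. (2019). Refinements of the Kiefer--Wolfowitz theorem and a test of concavity. \emph{Electronic Journal of Statistics} 13, 4596--4645.

\bibitem[Harris(1960)]{H1960}
Harris, T.\ E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society} 56, 13--20.

\bibitem[Kamae et al.(1977)]{KKO1977}
Kamae, T., Krengel, U. and O'Brien, G.\ L. (1977). Stochastic inequalities on partially ordered spaces. \emph{Annals of Probability} 5, 899--912.

\bibitem[Kulikov and Lopuha\"a(2004)]{KL2004}
Kulikov, V.\ N. and Lopuha\"a, H.\ P. (2004). Testing for a monotone density using \(L_k\)-distances between the empirical distribution function and its concave majorant. Technical report, Eurandom.

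\bibitem[Kulikov and Lopuha\"a(2008)]{KL2008}
Kulikov, V.\ N. and Lopuha\"a, H.\ P. (2008). Distribution of global measures of deviation between the empirical distribution function and its concave majorant. \emph{Journal of Theoretical Probability} 21, 356--377.

\bibitem[Lando et al.(2021)]{LAO2021}
Lando, T., Arab, I. and Oliveira, P.\ E. (2021). Transform orders and stochastic monotonicity of statistical functionals. arXiv:2112.02383.

\bibitem[McCann(1997)]{M1997}
McCann, R.\ J. (1997). A convexity principle for interacting gases. \emph{Advances in Mathematics} 128, 153--179.

\bibitem[Pitt(1982)]{P1982}
Pitt, L.\ D. (1982). Positively correlated normal variables are associated. \emph{Annals of Probability} 10, 496--499.

\bibitem[Savage(1956)]{S1956}
Savage, I.\ R. (1956). Contributions to the theory of rank order statistics: the two-sample case. \emph{Annals of Mathematical Statistics} 27, 590--615.

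\bibitem[Strassen(1965)]{S1965}
Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.

\end{thebibliography}

\end{document}
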